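\documentclass[final,leqno]{siamltex}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\cosech}{cosech}

\begin{document}

\title{A Short Proof of the Dirichlet-Neumann and Neumann-Neumann Waveform Relaxation Estimates for a 1D Subdiffusion Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the error bounds of Sana and Mandal for Dirichlet-Neumann waveform relaxation on two subdomains and Neumann-Neumann waveform relaxation on any number of subdomains, applied to a sub-diffusive or diffusive optimal control problem. We keep their constants and their setting: one space dimension, piecewise constant diffusion, their relaxation parameters, the L1 scheme on a uniform or both-sided graded time mesh, and a diagonalizable state-adjoint matrix. Both bounds follow from one inequality between the value and the flux of a solution on an interval, so no iteration matrix has to be computed. A weighted energy identity shows that the spectrum of the state-adjoint matrix lies in the open right half-plane, which also closes a gap in the original argument for graded meshes.
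\end{abstract}

\section{Introduction}
The starting point of this article is the work of Soura Sana and Bankim C. Mandal \cite{SM} on the Dirichlet-Neumann and Neumann-Neumann waveform relaxation (DNWR, NNWR) algorithms for the optimal control of subdiffusion. Their main result is a pair of bounds on the interface errors of the time-discrete algorithms in 1D, for specific relaxation parameters and a diagonalizable state-adjoint matrix. We prove both bounds under the same hypotheses and with the same constants. No result of \cite{SM} is used.

DNWR and NNWR were analysed for the heat equation by Gander, Kwok and Mandal \cite{GKM}, and for time-fractional equations in \cite{SM23}. The stationary methods on chains of subdomains are studied in \cite{CCGV}, and recent $L^2$ estimates for DNWR for two coupled heat equations are given in \cite{BGKL}. These analyses start from explicit solutions of the subproblems, and so does the one in \cite{SM}, the only earlier proof of the two bounds that we know. For NNWR it solves the Dirichlet and Neumann problems, assembles a five-term recurrence with separate formulas for the first and last interfaces, and bounds the coefficients by five inequalities for hyperbolic functions. We replace all these steps by Lemma~\ref{endpoint}, which says that the value and the scaled flux of a subdomain solution nearly agree. It is applied once to the Dirichlet step and once to the Neumann step.

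The ingredients have a history. The sum and difference of value and flux are the Robin traces of Lions \cite{Lions} and of Benamou and Despr\`es \cite{BD}. Following such traces across a subdomain is a standard way to analyse Schwarz methods \cite{NN,GGGLS}. Here they serve to analyse algorithms that contain no Robin condition. It is also classical for the Neumann-Neumann method that a local Neumann solve undoes the local Dirichlet-to-Neumann map \cite{QV}. For the spectrum we use the familiar idea of scaling an M-matrix diagonally to make its symmetric part positive definite \cite[Chapter~6]{BP}. What has to be found is a scaling that is invariant under time reversal.

The rest of the article runs as follows. Section~\ref{model} describes the semi-discrete problem, and Sections~\ref{algDN} and~\ref{algNN} recall the algorithms. Section~\ref{aux} proves two lemmas, and Section~\ref{mesh} checks that they cover the meshes of \cite{SM}. The bounds are proved in Sections~\ref{convDN} and~\ref{convNN}.

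\section{Optimal Control of a subdiffusion model}\label{model}
Let $\Omega=(x_0,x_N)$ be divided into $N\ge2$ intervals $\Omega_i=(x_{i-1},x_i)$. The diffusion coefficient $\kappa$ equals a constant $\kappa_i>0$ on $\Omega_i$, and we put
\[
h_i:=(x_i-x_{i-1})/\sqrt{\kappa_i}.
\]
For $0<\alpha\le1$ and $\sigma>0$, one minimizes $\frac12\|y-y_Q\|^2+\frac\sigma2\|q\|^2$, with norms in $L^2((0,T)\times\Omega)$, subject to $D_t^\alpha y=(\kappa y_x)_x+f+q$ with given initial and Dirichlet data. The optimal control is $q=-p/\sigma$, where $p$ is the adjoint state. The algorithms are linear, so their errors solve the homogeneous optimality system
\[
{}_0D_t^\alpha y=\kappa_i y_{xx}-p/\sigma,\qquad {}_TD_t^\alpha p=\kappa_i p_{xx}+y,\qquad y|_{t=0}=p|_{t=T}=0
\]
in each $\Omega_i$, with left and right Caputo derivatives. The bounds of \cite{SM} concern the following time discretization of this system.

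Let $0=t_0<\dots<t_{n+1}=T$, $n\ge1$, be a \emph{symmetric} mesh, that is, $t_{n+1-m}=T-t_m$. Put $\tau_m:=t_m-t_{m-1}$. The L1 matrix $L$, of order $n+1$, is defined by
\begin{equation}\label{L1}
(LU)_m=\sum_{j=1}^m c_{m,j}(U_j-U_{j-1}),\qquad
c_{m,j}=\frac1{\Gamma(1-\alpha)}\int_0^1\Big(s\tau_j+\sum_{l=j+1}^m\tau_l\Big)^{-\alpha}ds,
\end{equation}
where $U_0=0$. Thus $c_{m,j}$ is the mean of $(t_m-t)^{-\alpha}/\Gamma(1-\alpha)$ over $(t_{j-1},t_j)$. For $\alpha=1$ the scheme is backward Euler: $c_{m,m}=1/\tau_m$ and $c_{m,j}=0$ for $j<m$. The matrix displayed in \cite{SM} is $\Gamma(2-\alpha)L$, and a positive factor affects none of our arguments.

Let $\bar J$ be the matrix of order $n+1$ with ones in the positions $(m,n+1-m)$, $1\le m\le n$, and zeros elsewhere. For $X=(y^1,\dots,y^{n+1},p^n,\dots,p^0)^T$, the semi-discrete error equation is
\begin{equation}\label{system}
\kappa_iX''=\mathbb LX\quad\text{in }\Omega_i,\qquad
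X=0\quad\text{on }\partial\Omega_i\cap\partial\Omega,\qquad
\mathbb L:=\begin{bmatrix}L&\frac1\sigma\bar J\\-\bar J&L\end{bmatrix}.
\end{equation}
Throughout, $\partial_{\boldsymbol n}$ is the outward derivative for the subdomain on which the function is defined.

\section{The Dirichlet-Neumann Waveform Relaxation algorithm}\label{algDN}
Let $N=2$. Given the interface error $\Pi^{(k-1)}\in\mathbb R^{2n+2}$, find solutions $X_1,X_2$ of \eqref{system} on $\Omega_1,\Omega_2$, and then $\Pi^{(k)}$, from the following conditions at $x_1$:
\begin{equation}\label{DN}
X_1=\Pi^{(k-1)},\qquad
\kappa_2\partial_{\boldsymbol n}X_2=-\kappa_1\partial_{\boldsymbol n}X_1,\qquad
\Pi^{(k)}=\theta X_2+(1-\theta)\Pi^{(k-1)}.
\end{equation}
Here and in the next section the state and the adjoint share their relaxation parameter, as they do in the theorems of \cite{SM}.

\section{The Neumann-Neumann Waveform Relaxation algorithm}\label{algNN}
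Let $N\ge2$. Given the errors $\Pi_i^{(k-1)}\in\mathbb R^{2n+2}$, find two solutions $X_i$ and $\Xi_i$ of \eqref{system} on every $\Omega_i$, and then the new errors, from the following conditions at $x_i$, $1\le i\le N-1$ \cite[Section~4]{SM}:
\begin{equation}\label{NN}
\begin{gathered}
X_i=X_{i+1}=\Pi_i^{(k-1)},\\
\kappa_i\partial_{\boldsymbol n}\Xi_i=\kappa_{i+1}\partial_{\boldsymbol n}\Xi_{i+1}
=\kappa_i\partial_{\boldsymbol n}X_i+\kappa_{i+1}\partial_{\boldsymbol n}X_{i+1},\\
\Pi_i^{(k)}=\Pi_i^{(k-1)}-\theta_i(\Xi_i+\Xi_{i+1}).
\end{gathered}
\end{equation}

\section{Auxiliary Results}\label{aux}
For a scalar solution of $\kappa u''=z^2u$ on an interval, with constants $\kappa>0$ and $z\ne0$, define the \emph{scaled flux} at the endpoints by
\[
Fu:=\frac{\sqrt\kappa}{z}\,\partial_{\boldsymbol n}u .
\]
The first lemma treats Dirichlet, Neumann and mixed problems at once.

\begin{lemma}\label{endpoint}
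Let $\Re z\ge\lambda>0$ and $\ell>0$, and let $\kappa u''=z^2u$ on a bounded interval of length at least $\ell\sqrt\kappa$. Put $\varepsilon:=\exp(-\ell\lambda)$ and $\mu:=\min(|u|,|Fu|)$. If $e,e'$ are the endpoints, in either order, then
\begin{equation}\label{key}
|u-Fu|(e)\le\frac{2\varepsilon}{1-\varepsilon^2}\big(\varepsilon\mu(e)+\mu(e')\big).
\end{equation}
\end{lemma}
\begin{proof}
The functions $u\pm\sqrt\kappa\,u'/z$ solve $\sqrt\kappa\,w'=\pm zw$. Hence $\delta:=|u-Fu|$ satisfies $\delta(e)\le\varepsilon|u+Fu|(e')$, and likewise with $e,e'$ exchanged. By the triangle inequality, $|u+Fu|\le2\mu+\delta$. Therefore
\[
\delta(e)\le2\varepsilon\mu(e')+\varepsilon\delta(e')\le2\varepsilon\mu(e')+2\varepsilon^2\mu(e)+\varepsilon^2\delta(e),
\]
which is \eqref{key}.
\hfill\end{proof}

If $u$ or $Fu$ vanishes at each endpoint, then \eqref{key} shows that both vanish, so $u\equiv0$. Since the solution space has dimension two, every problem with a Dirichlet or Neumann condition at each endpoint is uniquely solvable.

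The second lemma will supply the hypothesis $\lambda>0$.

\begin{lemma}\label{spectrum}
If the time mesh is symmetric and the ratios $\rho_m:=\tau_{m+1}/\tau_m$, $1\le m\le n$, are nonincreasing, then every eigenvalue of $\mathbb L$ has positive real part.
\end{lemma}
\begin{proof}
Put $\tau_{n+2}:=0$, and let $W$ be the diagonal matrix with entries $w_m:=(\tau_m+\tau_{m+1})^\alpha$, $1\le m\le n+1$. By symmetry of the mesh, $w_m=w_{n+1-m}$ for $1\le m\le n$. So $W\bar J$ is symmetric.

We claim that $S:=WL+L^TW$ is positive definite. With $c_{m,j}:=0$ for $j>m$, the entries of $L$ are $c_{m,j}-c_{m,j+1}$. Since $0\le c_{m,1}\le\dots\le c_{m,m-1}<c_{m,m}$, the off-diagonal entries of $WL$ are nonpositive, and those just below the diagonal are negative. Its row sums are $w_mc_{m,1}\ge0$, and the first is positive.

For the column sums, let $j\le m\le n$. We have $\tau_{l+1}\ge\rho_m\tau_l$ for $l\le m$, so $c_{m+1,j+1}\le\rho_m^{-\alpha}c_{m,j}$ by \eqref{L1}; for $\alpha=1$ this is an equality. We also have $\tau_{m+2}\le\rho_m\tau_{m+1}$, so $w_{m+1}\le\rho_m^\alpha w_m$. Thus, for every $j\le n+1$, the $j$th column sum of $WL$ is
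\[
\sum_{m=j}^n\big(w_mc_{m,j}-w_{m+1}c_{m+1,j+1}\big)+w_{n+1}c_{n+1,j}\ge0 .
\]
The row sums $s_m$ of $S$ are therefore nonnegative, with $s_1>0$. This proves the claim, because
\[
U^*SU=\sum_ms_m|U_m|^2+\sum_{j<m}|S_{m,j}|\,|U_m-U_j|^2
\]
vanishes only if $U$ is constant and $U_1=0$.

Now let $[Y;V]$ be an eigenvector of $\mathbb L$ with eigenvalue $\zeta$. Multiply the two block rows by $\sigma Y^*W$ and $V^*W$, add, and take real parts. The coupling term $Y^*W\bar JV-V^*W\bar JY$ is purely imaginary, so
\[
2\,\Re\zeta\,\big(\sigma Y^*WY+V^*WV\big)=\sigma Y^*SY+V^*SV>0 .
\]
\hfill\end{proof}

\section{Mesh Grading}\label{mesh}
The theorems of \cite{SM} concern two meshes. The uniform mesh clearly satisfies the hypotheses of Lemma~\ref{spectrum}. The both-sided graded mesh has $n+1=2M$ and
\[
t_j=\frac T2\Big(\frac jM\Big)^\gamma,\qquad t_{2M-j}=T-t_j\qquad(0\le j\le M),\qquad\gamma=\frac{2-\alpha}\alpha\ge1 .
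\]
For $1\le m<M$, Cauchy's mean value theorem gives $\xi_m\in(m-1,m)$ with
\[
\rho_m=\frac{(m+1)^\gamma-m^\gamma}{m^\gamma-(m-1)^\gamma}=\Big(1+\frac1{\xi_m}\Big)^{\gamma-1}.
\]
These ratios are nonincreasing and at least $1$. Since $\rho_M=1$ and $\rho_{2M-m}=1/\rho_m$, Lemma~\ref{spectrum} applies to this mesh too.

\begin{remark}\upshape
In \cite[Section~5]{SM} the spectrum is located by asserting that $L+L^T$ is positive definite, on the grounds that $L$ is diagonally dominant by rows. This assertion can fail on the graded mesh, which is why we use $W$. Let $\alpha<1/2$ and $M\ge3$. Take $U_m=2$ for $M<m<n$, $U_n=1$, and $U_m=0$ otherwise. Since $\tau_{M+1}\ge T/(2M)$ and $\tau_n\le t_2$,
\[
U^TLU\le4Mc_{M+1,M+1}-c_{n,n}\le\frac{(2/T)^\alpha}{\Gamma(2-\alpha)}\Big(4M^{1+\alpha}-(M/2)^{2-\alpha}\Big),
\]
which is negative for large $M$.
\end{remark}

\section{Convergence of Dirichlet-Neumann Waveform Relaxation}\label{convDN}
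From now on we make the assumption of \cite{SM}:
\begin{quote}
(H) The time mesh is uniform or both-sided graded, and $\mathbb L=P\Lambda P^{-1}$, where $\Lambda$ is diagonal with entries $\lambda_1,\dots,\lambda_{2n+2}$.
\end{quote}
Using principal square roots, put $\lambda:=\min_\nu\Re\sqrt{\lambda_\nu}$. Then $\lambda>0$ by Lemma~\ref{spectrum} and Section~\ref{mesh}.

Multiplication by $P^{-1}$ decouples both algorithms. The $\nu$th component follows the same algorithm for the scalar equation $\kappa_iu''=z^2u$, where $z=\sqrt{\lambda_\nu}$ and $\Re z\ge\lambda$. In particular, all iterates are well defined. Suppose that, in every component, one iteration multiplies the largest modulus of the interface errors by at most $\beta$. Iterating and multiplying by $P$, we obtain
\begin{equation}\label{reduce}
\max_i\|\Pi_i^{(k)}\|_\infty\le\beta^k\|P\|_\infty\|P^{-1}\|_\infty\max_i\|\Pi_i^{(0)}\|_\infty ,
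\end{equation}
with a single interface in the case of DNWR. So it suffices to estimate one scalar iteration. The resulting bound implies convergence when $\beta<1$.

\begin{theorem}[DNWR bound of Sana and Mandal]\label{thDN}
Assume {\rm(H)}. Let $N=2$, $a=h_1$, $b=h_2$ and $\theta=1/(1+\sqrt{\kappa_1/\kappa_2})$. Then the errors of \eqref{DN} satisfy
\[
\|\Pi^{(k)}\|_\infty\le
\left(\frac{\sqrt{\kappa_1}}{\sqrt{\kappa_1}+\sqrt{\kappa_2}}\right)^k
\left(\frac{\cosh((b-a)\lambda)}{\sinh(a\lambda)\sinh(b\lambda)}\right)^k
\|P\|_\infty\|P^{-1}\|_\infty\|\Pi^{(0)}\|_\infty .
\]
The inequality is strict for $k\ge1$ and $\Pi^{(0)}\in\mathbb R^{2n+2}\setminus\{0\}$.
\end{theorem}
\begin{proof}
Fix a component. Write $u_1,u_2$ for the subdomain solutions and $g,g^+$ for the old and new errors. Put $r=\sqrt{\kappa_1/\kappa_2}$, $A=\coth(a\lambda)$ and $B=\coth(b\lambda)$. At $x_1$ we have $u_1=g$ and $Fu_2=-rFu_1$. At $x_0$ and $x_2$ we have $\mu=0$. Since $2\varepsilon^2/(1-\varepsilon^2)=\coth(\ell\lambda)-1$, Lemma~\ref{endpoint} gives in turn, at $x_1$,
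\begin{equation}\label{DNest}
|u_1-Fu_1|\le(A-1)|g|,\qquad|Fu_2|\le rA|g|,\qquad|u_2-Fu_2|\le(B-1)rA|g|.
\end{equation}
As $1-\theta=\theta r$, the update is
\[
g^+=\theta(u_2+ru_1)=\theta\big[(u_2-Fu_2)+r(u_1-Fu_1)\big].
\]
Hence $|g^+|\le\beta|g|$ with $\beta=\theta r(AB-1)$, and \eqref{reduce} is the stated bound.

For strictness, we show that every component of $P^{-1}\Pi^{(k)}$ has modulus less than $\beta^k\|P^{-1}\|_\infty\|\Pi^{(0)}\|_\infty$. If $\lambda_\nu$ is real, then $z>0$ and $u_2=\tanh(bz)Fu_2$ at $x_1$. By the definition of $\mu$, the last bound in \eqref{DNest} gains the factor $\tanh(bz)<1$, so $\beta$ can be lowered for this component. If $\lambda_\nu$ is not real, then the $\nu$th row of $P^{-1}$, a left eigenvector of the real matrix $\mathbb L$, is not a multiple of a real vector. As $\Pi^{(0)}$ is real and nonzero, the triangle inequality $|(P^{-1}\Pi^{(0)})_\nu|\le\|P^{-1}\|_\infty\|\Pi^{(0)}\|_\infty$ is then strict.
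\hfill\end{proof}

\section{Convergence of Neumann-Neumann Waveform Relaxation}\label{convNN}
Put $\kappa_0=\kappa_{N+1}:=0$, and let $r_{i,j}:=\sqrt{\kappa_j/\kappa_i}$ for $1\le i\le N$ and $j=i\pm1$. For $1\le i\le N-1$, define
\[
\bar\theta_i:=\frac1{2+r_{i,i+1}+r_{i+1,i}},\qquad
d_i:=\tfrac12\big(r_{i,i-1}+r_{i,i+1}+r_{i+1,i}+r_{i+1,i+2}\big).
\]
These are the constants of \cite[Section~8]{SM}, including the special values of $d_1$ and $d_{N-1}$.

\begin{theorem}[NNWR bound of Sana and Mandal]\label{thNN}
Assume {\rm(H)}. Let $N\ge2$, $\theta_i=\bar\theta_i$, $h=\min_ih_i$ and $\bar d=\max_i\bar\theta_id_i$. Then the errors of \eqref{NN} satisfy
\[
\max_{1\le i\le N-1}\|\Pi_i^{(k)}\|_\infty\le
\bar d^{\,k}\cosech^{2k}\Big(\frac{h\lambda}2\Big)\|P\|_\infty\|P^{-1}\|_\infty
\max_{1\le i\le N-1}\|\Pi_i^{(0)}\|_\infty .
\]
\end{theorem}
\begin{proof}
Fix a component. Write $u_i,\psi_i$ for the solutions of the Dirichlet and Neumann steps, and $g_i,g_i^+$ for the old and new errors. By linearity it suffices to show that $\max_i|g_i|\le1$ implies $\max_i|g_i^+|\le\bar d\cosech^2(h\lambda/2)$. Put $\varepsilon=\exp(-h\lambda)$. At both ends of every $\Omega_i$ we have $|u_i|\le1$, so Lemma~\ref{endpoint} gives there
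\begin{equation}\label{Dstep}
|u_i-Fu_i|\le\frac{2\varepsilon}{1-\varepsilon},\qquad|Fu_i|\le\frac{1+\varepsilon}{1-\varepsilon}.
\end{equation}

Next consider $v_i:=\psi_i-u_i$, which is driven only by the fluxes of the neighbours. At the end of $\Omega_i$ on the side $j=i\pm1$, we have $Fv_i=r_{i,j}Fu_j$ if this end is an interface, and $v_i=0$ if it lies on $\partial\Omega$. In both cases
\[
\min(|v_i|,|Fv_i|)\le r_{i,j}\frac{1+\varepsilon}{1-\varepsilon}.
\]
Let $\{j,j'\}=\{i-1,i+1\}$ with $1\le j\le N$. At the interface between $\Omega_i$ and $\Omega_j$, Lemma~\ref{endpoint} for $v_i$ and \eqref{Dstep} give
\begin{equation}\label{Nstep}
\begin{aligned}
|v_i-r_{i,j}u_j|&\le|v_i-Fv_i|+r_{i,j}|Fu_j-u_j|\\
&\le\frac{2\varepsilon}{(1-\varepsilon)^2}(\varepsilon r_{i,j}+r_{i,j'})+\frac{2\varepsilon}{1-\varepsilon}\,r_{i,j}
=\frac{2\varepsilon}{(1-\varepsilon)^2}(r_{i,i-1}+r_{i,i+1}).
\end{aligned}
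\end{equation}

At $x_i$ we have $u_i=u_{i+1}=g_i$. By the choice of $\bar\theta_i$, the update is therefore
\[
g_i^+=g_i-\bar\theta_i(2g_i+v_i+v_{i+1})
=-\bar\theta_i\big[(v_i-r_{i,i+1}u_{i+1})+(v_{i+1}-r_{i+1,i}u_i)\big].
\]
Applying \eqref{Nstep} to both terms, we get
\[
|g_i^+|\le\bar\theta_id_i\,\frac{4\varepsilon}{(1-\varepsilon)^2}=\bar\theta_id_i\cosech^2\Big(\frac{h\lambda}2\Big),
\]
and \eqref{reduce} completes the proof.
\hfill\end{proof}

\section{Conclusions}
Both semi-discrete bounds of \cite{SM} follow, with unchanged hypotheses and constants, from inequality \eqref{key}. The relaxation parameters are those for which the new error would vanish if value and scaled flux were equal, and \eqref{key} measures how far they are from equal. The gain is largest for NNWR, where the solution formulas, the five-term recurrence, its boundary cases and the estimates of its coefficients all disappear. The time discretization enters only through Lemma~\ref{spectrum}, which holds on both the uniform and the both-sided graded mesh.

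\end{document}
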